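\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Optimal Vote Additions in Ranked Choice Voting:\\
A Short Proof for Divisible Ballots and Instant Runoff,\\
and Hardness in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many ballots must be added to steer a Single Transferable Vote (STV) count through a prescribed series of eliminations and wins? Deshpande, Garg and Jacobson state that an optimal addition can be found in $O(mn)$ time, for $n$ candidates and $m$ distinct ballots. We give a short proof of a corrected form of their theorem, and show that a correction is needed. Our algorithm uses $O(mn+n^2)$ arithmetic operations, as theirs does. It is optimal for any prescription and any number of seats, provided that added ballots are divisible and that the prescription settles ties and the order of simultaneous winners. With whole ballots and fixed tie-breaking, it is optimal for prescriptions without wins and for single-winner counts that stop at the win. The unrestricted statement is false unless $\mathrm P=\mathrm{NP}$: with whole ballots, one surplus transfer makes the problem NP-hard.
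\end{abstract}

\section{Introduction}

In Ranked Choice Voting (RCV), a ballot supports different candidates as the count proceeds. A candidate who reaches the quota is elected, and the surplus moves to later preferences. When nobody has a quota, the weakest candidate leaves and passes on everything. This is STV, and its single-winner form is Instant Runoff Voting (IRV).

Transfers make the cost of changing a result hard to see. In San Francisco's 2020 District 7 election, Engardio lost to Melgar by more than two thousand votes, yet 798 new ballots for a third candidate, Nguyen, would have elected him \cite[Table 1]{DGJ}.

Deshpande, Garg and Jacobson \cite{DGJ} look for such strategies one \emph{structure} at a time. A structure says who leaves in each round, and whether by winning or losing. Their framework rests on their Theorem~3.1: given a budget, a smallest addition reaching a given structure can be computed in $O(mn)$ time. (Their count is $O(mn+n^2)$, which they abbreviate.) Their argument builds the ballots greedily, and must then show that early choices stay optimal and that later ballots do not spoil earlier rounds. We contribute the following.

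\textbf{Algorithmic framework.} We compute numbers first and write ballots afterwards. One sweep gives a lower bound on every tally in every round. Conservation of weight turns these into a lower bound on the addition, and a reserve of exactly that weight attains it. This proves the theorem, with a formula for the optimum, for all structures and any number of seats, provided that added ballots are divisible and the structure settles ties and the order of simultaneous winners (Theorem~\ref{thm:main}). With whole ballots and the exact rules of \cite{DGJ}, the same proof covers any series of eliminations, and IRV up to and including the win (Corollary~\ref{cor:whole}).

\textbf{Theoretical analysis.} We do not prove the theorem as printed, because it is false unless $\mathrm P=\mathrm{NP}$. With whole ballots, deciding whether a structure is reachable is NP-hard, even if it consists of one win followed by eliminations (Theorem~\ref{thm:hard}). The same instances show unconditionally that the algorithm of \cite{DGJ} can miss a feasible addition. We also explain why the divisible version needs its two conventions.

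\subsection{Related literature}

Manipulating STV is NP-hard when only the winner is prescribed \cite{BO}. For one seat and a fixed number of candidates, Coleman and Teague \cite{CT} solve coalitional manipulation by searching over elimination orders. Work on margins of victory prices a given order with an integer program for IRV \cite{MRSW}, including a version for added ballots \cite{BSTT}, and with a nonlinear program for STV \cite{BST,BESTV}.

The closest work besides \cite{DGJ} is that of Jelvani and Marian \cite{JM}. They test an elimination order, with no quota or surplus, by lifting each survivor just above the intended loser and reusing ballots whose candidates have all left. The algorithm of \cite{DGJ} carries this rule over to wins, and is extended further in \cite{DGJ2}.

The top-up rule and the reuse of ballots are due to these authors. The device of passing one ballot from the last loser to the winner, used in Corollary~\ref{cor:whole}, is from \cite{DGJ}. Meeting a peak demand from a common reserve is the familiar greedy coloring of intervals. Our additions are the comparison of whole tallies, which remains valid across surplus transfers, the resulting formula, and the hardness theorem.

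\section{Model}

\subsection{Notation and framework}

There are $n$ candidates, $k$ seats and $N$ original ballots of weight one, carrying $m$ distinct, possibly partial, rankings. As in \cite{DGJ}, the budget $B$ fixes the quota $Q=1+(N+B)/(k+1)$, with unused budget counted as blank ballots. Rounding $Q$ down affects nothing below. An \emph{addition} is a collection of new ballots whose total initial weight, its \emph{size}, is at most $B$.

Number the candidates so that $t$ is to leave in round $t$. A \emph{structure} labels each of the rounds $1,\dots,r$ as a win or an elimination. The structures of \cite{DGJ} have $r=n-1$, since the last round is forced. We allow any $r\le n$.

In round $t$, a ballot counts with its current weight for the first candidate $j\ge t$ that it lists. If there is none, it is \emph{exhausted}. Write $T_j(t)$ for the tally of $j$. When $t$ leaves, the weights of its ballots are multiplied by a \emph{transfer value}, which is $1$ after an elimination and $1-Q/T_t(t)$ after a win. This is the Weighted Inclusive Gregory rule used in \cite{DGJ}, and the only rule we consider.

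In the \textbf{exact model}, added ballots have initial weight one. A winner must have the largest tally and at least $Q$. A loser must have the smallest tally, with all tallies below $Q$. A fixed order breaks ties.

In the \textbf{divisible model}, added ballots have arbitrary nonnegative initial weights. An addition reaches the structure if each round $t\le r$ satisfies the condition for its label:
\begin{align}
T_t(t)\le T_j(t)\le Q\quad\text{for all }j\ge t &\qquad\text{(elimination)},\tag{L}\\
T_t(t)\ge Q &\qquad\text{(win)}.\tag{W}
\end{align}
The inequalities are weak, as in Algorithm~2 of \cite{DGJ}. Thus the structure settles ties, including ties with the quota. It also chooses who goes first when several candidates hold a quota. This last freedom is vacuous if $k=1$, since the total weight is below $2Q$. It is also vacuous if every win is immediately followed by a prescribed elimination, since then $T_j(t)\le T_j(t+1)\le Q\le T_t(t)$ for a winner $t$ and all $j>t$.

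\subsection{Structural properties of the count}

We use two immediate consequences of the definitions.

\emph{Routes are fixed.} The candidate for whom a ballot counts in round $t$ does not depend on any weight. The ballot stays there, with unchanged weight, until that candidate leaves. In particular, tallies never decrease.

\emph{Weight is conserved.} A win removes weight exactly $Q$, and an elimination removes none. So if the addition has size $b$ and there are $\kappa(t)$ wins before round $t$, then
\begin{equation}\label{eq:balance}
N+b=\sum_{j\ge t}T_j(t)+(\text{weight exhausted by round }t)+\kappa(t)Q .
\end{equation}

\section{Algorithmic Framework}

\subsection{Reaching a structure with divisible ballots}

The \emph{sweep} counts the original ballots and gives each candidate $j$ a numerical top-up, initially $x_j(0)=0$. In round $t$, let $v_j(t)$ be the weight of the original ballots counting for $j$, under the transfer values $\tau_1,\dots,\tau_{t-1}$ already chosen. Raise the top-ups only as far as the round requires:
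\[
\begin{array}{ll}
\text{elimination:}& x_j(t)=\max\{x_j(t-1),\ v_t(t)+x_t(t-1)-v_j(t)\}\quad\text{for }j>t,\\[3pt]
\text{win:}& x_t(t)=\max\{x_t(t-1),\ Q-v_t(t)\}.
\end{array}
\]
All other top-ups stay as they were. Put $U_j(t)=v_j(t)+x_j(t)$. Choose $\tau_t=1$ for an elimination and $\tau_t=1-Q/U_t(t)$ for a win. Finally, let
\[
b_t=\sum_{j\ge t}x_j(t)+\sum_{s<t}(1-\tau_s)\,x_s(s),
\qquad b^*=\max_{t\le r}b_t .
\]
Thus $b_t$ is the top-up in use in round $t$, plus the top-up absorbed by earlier winners.

We report an addition by its \emph{transfer table}, which gives the added weight that starts at each candidate and the added weight that passes directly from each candidate to each other.

\begin{theorem}\label{thm:main}
In the divisible model, for any number of seats, a structure is reachable if and only if $b^*\le B$ and $U_j(t)\le Q$ for every elimination round $t$ and every $j\ge t$. In that case the least size of an addition reaching it is $b^*$. Performing this test and computing the transfer table of an optimal addition take $O(mn+n^2)$ arithmetic operations.
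\end{theorem}

\begin{proof}
\textbf{Lower bound.} Take an addition of size $b$ that reaches the structure. We show by induction on $t$ that
\begin{equation}\label{eq:dom}
T_j(t)\ge U_j(t)\qquad\text{for all }j\ge t .
\end{equation}
Set $T_j(0)=U_j(0)=v_j(0)=0$. If \eqref{eq:dom} holds before round $t$, then all earlier transfer values are at least those of the sweep. As routes are fixed, every original ballot is in the same place as in the sweep and weighs at least as much. So $j$ gains at least $v_j(t)-v_j(t-1)$ on entering round $t$, which gives $T_j(t)\ge v_j(t)+x_j(t-1)$. Together with (L) or (W), this is \eqref{eq:dom}. In particular, $U_j(t)\le Q$ in elimination rounds.

Let $e(t)$ be the original weight exhausted by round $t$ in the sweep. Since $(1-\tau_s)U_s(s)=Q$ at each win $s$,
\[
N+b_t=\sum_{j\ge t}U_j(t)+e(t)+\kappa(t)Q .
\]
Each term on the right is at most its counterpart in \eqref{eq:balance}. Hence $b^*\le b\le B$.

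\textbf{Construction.} Suppose the test is passed. Start with a reserve of blank ballots of total weight $b^*$. In round $t$, for each $j\ge t$, draw current weight $x_j(t)-x_j(t-1)$ from the reserve, splitting a ballot if necessary, and append $j$ to the ballots drawn. Then scale the ballots ending in $t$ by $\tau_t$ and return them to the reserve. After the draws of round $t$ the reserve holds $b^*-b_t\ge0$, so it never runs short. The finished ballots, at their initial weights, are our addition.

Now count the election with this addition. Let $X_j$ be the final top-up of $j$. Assume inductively that the transfer values before round $t$ are those of the sweep. An added ballot lists candidates in increasing order, so it visits each of them in turn. It therefore reaches $j$ with the weight it had when drawn for $j$, and no later than the round of that draw. Hence
\[
U_j(t)\le T_j(t)\le v_j(t)+X_j .
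\]
For $j=t$ the two bounds agree. So $T_t(t)=U_t(t)$ and the next transfer value is $\tau_t$, which continues the induction. This proves (W) and the left inequality of (L).

For the right inequality, let $t$ be an elimination round and let $s\ge t$ be the first round with $x_j(s)=X_j$. Then $T_j(t)\le v_j(s)+X_j=U_j(s)$. If $s$ is an elimination round, then $U_j(s)\le Q$ by the test. Otherwise $s>t$ and $j$ was topped up to win in round $s$, so $U_j(s)=Q$.

\textbf{Complexity.} A forward pointer on each distinct ranking gives all $v_j(t)$ in $O(mn+n^2)$ operations, and the rest of the sweep takes $O(n^2)$. Keep the reserve as a stack of parcels: the initial one, and one returned by each departing candidate. The transfer table records how much each candidate draws from each parcel. Each step empties a parcel or completes one of the at most $n^2$ draws, so this also takes $O(n^2)$ operations.
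\end{proof}

It does not matter which ballots of a parcel are drawn, so the table fully describes the strategy. If the rankings are wanted one by one, each draw splits at most one ballot, and the resulting $O(n^2)$ rankings can be written out in $O(n^3)$ operations.

\begin{example}\label{ex:sf}
In the San Francisco election, take $B=1000$, so that $Q=18814$. Prescribe that Melgar and then Nguyen are eliminated. Melgar, Nguyen and Engardio start with $11652$, $10855$ and $14119$ votes, so Nguyen is topped up by $797$. In round~2 Nguyen has $16563+797$ and Engardio has $18169$, so nothing more is needed. Thus $b^*=797$.
\end{example}

\subsection{Reaching a structure with whole ballots}

Until a surplus is transferred, the construction needs no fractions.

\begin{corollary}\label{cor:whole}
Suppose that all prescribed rounds are eliminations, or that $k=1$ and only the last prescribed round is a win. Then in the exact model, with any fixed tie-breaking order, $O(mn+n^2)$ arithmetic operations suffice to compute the transfer table of an optimal addition or to find that the structure is unreachable.
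\end{corollary}

\begin{proof}
All tallies through round $r$ are integers, so replace $Q$ by $\lceil Q\rceil$. Since $k=1$ if there is a win, (W) is its exact condition. Put $\varepsilon_{jt}=1$ if $j>t$ and a tie between them eliminates $j$, and $\varepsilon_{jt}=0$ otherwise. The exact condition for an elimination is
\[
T_t(t)+\varepsilon_{jt}\le T_j(t)\le Q-1\qquad\text{for all }j\ge t.
\]
Accordingly, in elimination rounds let the sweep lift $j$ to at least $U_t(t)+\varepsilon_{jt}$, and test against $Q-1$.

One more change is needed when round $r\ge2$ is a win and $v_r(r)=v_r(r-1)$. The winner must then cross the quota by means of an added ballot from $r-1$. So we begin round $r-1$ by raising the top-up of $r-1$ to at least one.

These changes are forced in every successful addition, so the lower bound holds as before. The construction draws only integer amounts, and hence uses whole ballots. Its verification is unchanged, except for the bound $Q-1$ on the earlier tallies of a winner topped up in round $r$. This winner has $T_r(r)=Q$, so it is enough that some ballot passes from $r-1$ to $r$. If no original ballot does, then $r-1$ has just returned an added ballot to the top of the stack, and $r$ draws it first.
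\end{proof}

\section{Theoretical Analysis of the Restrictions}

\subsection{Whole ballots after a surplus transfer}

The count in \cite{DGJ} continues after a win until every candidate is ranked, even if $k=1$. The next result shows that Corollary~\ref{cor:whole} cannot be extended to these later rounds unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
In the exact model, it is NP-hard to decide whether a given structure is reachable within a given budget. This holds for $k=1$, original ballots of length at most two, and structures consisting of one win followed by eliminations. It also holds if whole ballots need only satisfy (L) and (W).
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:hard}. An added ballot is \emph{light} if it passes through the winner, and \emph{heavy} otherwise. Given a graph and an integer $h$, we arrange that at most $h$ ballots can be light and that every vertex needs a ballot. A vertex with a heavy ballot leaves with a higher tally, which forces us to spend ballots on all its edges. The budget suffices exactly when $h$ light vertices span $\binom h2$ edges, that is, form a clique.
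\end{proof}

The reduction also locates the gap in \cite[Appendix C.1]{DGJ}. The induction there assumes that the allocation for an early round can be fixed without regard to later rounds. In our instances the winner needs no help in round~1, so that algorithm gives it no added ballots. Yet when a clique exists, every successful addition sends exactly $h$ ballots through the winner.

\subsection{Ties and simultaneous winners}

With divisible ballots and strict inequalities, an optimum need not exist: in Example~\ref{ex:sf}, Nguyen would need more than $797$ votes, by any small amount. If instead we insist that the largest of several quota holders goes first, the optimum can be irrational. No algorithm using rational arithmetic can then output it.

\begin{example}
Take $n=4$, $k=3$, $B=8$, and sixteen ballots of each type $[1,3]$, $[2]$, $[3]$. Then $Q=15$. Require $1,2,3$ to win in that order, each with a largest tally. Let $y$ and $z$ be the added weights starting at $1$ and $2$, so that the first transfer value is $\tau=(1+y)/(16+y)$.

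Round~1 requires $z\le y$, and round~2 requires $z+\tau y\ge16\tau$. Hence $y\ge\tau(16-y)$, which means $2y^2+y\ge16$, or $y\ge y_0=(\sqrt{129}-1)/4$. The size is at least
\[
y+z\ \ge\ y+\tau(16-y)\ =\ 16-15\,\frac{16-y}{16+y}.
\]
The right side increases with $y$ and equals $2y_0$ at $y_0$. Adding weight $y_0$ of each of $[1,2]$ and $[2]$ meets all the conditions. So the optimum is $(\sqrt{129}-1)/2$.
\end{example}

\section{Conclusion}

In the divisible model, the cost of a structure is the peak demand of a single sweep, and the proof needs only fixed routes and conservation of weight. With whole ballots, the same argument handles eliminations and IRV up to the win, while one surplus transfer brings NP-hardness. An addition that succeeds in the exact model also satisfies (L) and (W). So for every structure the sweep still gives a valid lower bound in the exact model, and any structure it rejects can safely be discarded.

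\appendix

\section{Theoretical Analysis of the Restrictions: Details}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It is NP-complete to decide whether a given graph has a clique of a given size $h$ \cite{Karp}. Let the graph have vertices $1,\dots,p$ and edge set $E$. We may assume $2\le h\le p$ and $|E|\ge\binom h2$.

\textbf{The election.} Make $p+1$ \emph{copies} of each edge and number all the copies $p+1,\dots,M$, where $M=p+(p+1)|E|$. The candidates, in the prescribed order of leaving, are
\[
w,\ g,\ 0,\ 1,\ \dots,\ M .
\]
Candidate $w$ is to win the first round, and the others are to be eliminated until only $M$ remains. A tie eliminates the candidate earlier in this list. We name each round after the candidate leaving in it. Put
\begin{gather*}
B=p+(p+1)\Bigl(|E|-\tbinom h2\Bigr),\qquad D=M-p+1,\qquad P=D+h,\\
H=M(M+1)+P,\qquad R=(M+2)H-P,\qquad Q=R+D+B+2 .
\end{gather*}
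The original ballots are:
\begin{enumerate}
\item $Q$ ballots $[w,g]$, and one ballot $[w,j]$ for $j=0$ and for each copy $j$, making $Q+D$ in all;
\item for each vertex $j$, $2j$ ballots $[0,j]$;
\item for each copy $j$ of an edge $\{u,u'\}$ with $u<u'$, $2u$ ballots $[g,j]$, $2(u'-u)$ ballots $[u,j]$ and $2(j-u')$ ballots $[u',j]$;
\item single-name ballots that bring the first choices of $g$ to $H-P$, and those of each of $0,\dots,M$ to $H$.
\end{enumerate}
Groups 2 and 3 contain $\sum_{j=1}^M2j=H-P$ ballots, so group 4 is well defined. The number of ballots is $N=Q+D+R$, which is polynomial in the size of the graph. Since $N+B=2Q-2$, the quota for one seat is indeed $Q$. Also $P\le M+1$, so
\begin{equation}\label{eq:Q}
Q>(M+2)M(M+1)\ge(P+1)^2 .
\end{equation}

\textbf{The tallies.} Consider any addition of whole ballots, of which $\ell$ start with $w$. Candidate $w$ wins the first round, with transfer value
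\[
\tau=\frac{D+\ell}{Q+D+\ell}\in(0,1).
\]
Afterwards these $\ell$ ballots are \emph{light}, of weight $\tau$, and the other added ballots are \emph{heavy}, of weight $1$. The remaining weight is at most $Q-2$, so nobody else reaches the quota. Thus, under either the exact rules or (L) and (W), the structure is reached exactly when each prescribed loser has a smallest tally in its round. The original ballots contribute the following tallies.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Round of & $g$ & $0$ & remaining vertex $j$ & remaining copy $j$ of $\{u,u'\}$\\
\midrule
$g$ & $H-P+Q\tau$ & $H+\tau$ & $H$ & $H+\tau$\\
$0$ & & $H+\tau$ & $H$ & $H+2u+\tau$\\
$t\ge1$ & & & $H+2j$ & $H+2i+\tau$\\
\bottomrule
\end{tabular}
\end{center}
In the last entry, $i$ is the least of $u,u',j$ that is at least $t$.

\textbf{A clique gives an addition.} Let $K$ be a clique of size $h$. Add $[w,u]$ for each $u\in K$, add $[u]$ for each other vertex, and add $[j]$ for each copy $j$ of an edge not contained in $K$. This uses $B$ ballots, with $\ell=h$.

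As $Q\tau<D+h=P$, candidate $g$ has less than $H$ and is eliminated. Next, $0$ has $H+\tau$ and everyone else has at least as much.

In the round of $t\ge1$, candidate $t$ holds at most one added ballot, and so has less than $H+2t+2$. Every other remaining candidate has at least $H+2t+2$, unless it is a copy of an edge with endpoint $t$. If that edge lies in $K$, then the copy and $t$ both have $H+2t+\tau$. Otherwise the copy has $H+2t+\tau+1$, while $t$ has at most $H+2t+1$. So the structure is reached.

\textbf{An addition gives a clique.} Suppose an addition reaches the structure. Since $B\le M$, one of $0,\dots,M$ holds no added ballot in the round of $g$. Hence $H-P+Q\tau\le H+\tau$, that is, $(Q-1)\tau\le P$. If $\ell>h$, then \eqref{eq:Q} would give
\[
(Q-1)\tau\ \ge\ \frac{(Q-1)(P+1)}{Q+P+1}\ =\ P+\frac{Q-(P+1)^2}{Q+P+1}\ >\ P .
\]
Therefore $\ell\le h$.

In the round of $0$, every vertex must hold an added ballot. Let $K$ be the set of vertices that hold no heavy one in that round. Each of them holds a light one, so $|K|\le\ell\le h$.

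A vertex $t\notin K$ has at least $H+2t+1$ in its own round. Each copy of an edge at $t$ then has only $H+2t+\tau$ from original ballots, so it must hold an added ballot. It keeps that ballot until after all vertices have left. At that point, every copy of every edge not contained in $K$ holds its own added ballot. There are thus at most $\lfloor B/(p+1)\rfloor=|E|-\binom h2$ such edges.

So $K$ has at most $h$ vertices and contains at least $\binom h2$ edges. It is a clique of size $h$, and $\ell=h$.
\end{proof}

\end{document}
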